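# Reference priors for mixtures: an obstruction and an exact minimal sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamary, Lee and Robert parameterise a mixture by its own mean and variance, obtain a proper posterior from two observations, and propose the outcome as a reference prior. We study how far this proposal can be turned into a reference prior in the formal sense of Berger and Bernardo, for a known number $k\ge2$ of components. When the global moments are the parameter of interest and everything else forms one nuisance group, it cannot: for Gaussian, exponential and Poisson mixtures, the posterior is improper for every sample. We then take as parameter of interest the total Kullback–Leibler divergence between the components, and truncate along product sets of the mean-variance parameterisation. With these choices, we prove that Gaussian mixtures in any dimension $d$ have a reference prior. It is affine invariant, exchangeable and free of hyperparameters. Its posterior is proper for almost every sample of size $n\ge n^*$ and improper for almost every smaller sample. Here $n^*=k(d+1)/2+1$ for odd $d$, while for even $d$ we have $n^*=d+3$ if $k=2$ and $n^*=kd/2+2$ if $k\ge3$.

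## 1 Introduction

A Gaussian mixture on $\mathbb R^d$ has density

$$f(x|\theta)=\sum_{j=1}^k p_j\,\phi(x|\theta_j),\qquad \theta_j=(\mu_j,\Sigma_j),\qquad \sum_{j=1}^k p_j=1. \tag{1}$$

Whatever the sample size, the likelihood contains terms in which some component receives no observation. Independent improper priors on the $\theta_j$'s therefore give an improper posterior.

One remedy is to delete those terms, as in Diebolt and Robert (1994), Wasserman (2000) and Stoneking (2014), at the price of a modified model or a data-dependent prior. Another is to tie the components together and keep a proper prior on their relative positions (Mengersen and Robert, 1996; Roeder and Wasserman, 1997). Kamary, Lee and Robert (2018) gave the second remedy an intrinsic form. They use the mean $\mu$ and standard deviation $\sigma$ of a univariate mixture as location and scale, so that the remaining parameters can be placed on spheres and simplices. The prior $1/\sigma$, multiplied by any proper prior on these parameters, gives a proper posterior for almost every sample of size at least two. They prove similar results for exponential and Poisson mixtures, put their construction forward as a first reference prior for mixtures, and leave the multivariate case open.

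The proper factor of their prior is chosen by the user. A reference prior in the sense of Bernardo (1979) and Berger and Bernardo (1989) is instead computed from the Fisher information. The known results of this type are either partial or negative. Bernardo and Girón (1988) treat the weights of known components. Grazian and Robert (2018, Theorem 3.1) show that the Jeffreys prior of a location-scale mixture gives an improper posterior. They also find that conditioning on some of the scale parameters does not help, and they turn to a hierarchical prior. Leisen, Villa and Walker (2020) list the reference prior of a mixture as still to be derived. We know of no derivation since then for (1) with all parameters unknown.

In this paper, we run the reference algorithm in the mean-variance parameterisation. Section 2 shows that its direct application fails in all three families of Kamary et al., because their bounded parameter set has infinite Fisher volume. Section 3 shows that a different parameter of interest succeeds for (1) in every dimension, and gives the exact minimal sample size. Section 4 concludes, and the proofs are in the Supplementary Material.

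## 2 Reference priors and the mean-variance reparameterisation

### 2.1 Global and local parameters

Throughout, $k\ge2$ is known, and $\Theta$ is the set of parameters in (1) with positive weights and distinct components. We write $p_{\min}=\min_jp_j$, and $\mathbb E_j$ denotes expectation under component $j$. For a sample $\mathbf x=(x_1,\dots,x_n)$ and a prior $\pi$, the likelihood is $L(\mathbf x|\theta)$ and the marginal likelihood is $M(\mathbf x)=\int L\,d\pi$. The letters $c$ and $C$ denote positive constants whose values may change from line to line.

Let $\mathcal N$ be the space of pairs (mean, positive definite covariance). It has dimension $D=d(d+3)/2$ and carries the Jeffreys measure of a single Gaussian,

$$\nu(d\mu,d\Sigma)=|\Sigma|^{-(d+2)/2}\,d\mu\,d\Sigma .$$

Let $(\mu,\Sigma)$ be the mean and covariance of the mixture, and write

$$\mu_j=\mu+\Sigma^{1/2}\alpha_j,\qquad \Sigma_j=\Sigma^{1/2}\Gamma_j\Sigma^{1/2}.$$

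The *shape* $\omega=(p_j,\alpha_j,\Gamma_j)_{j\le k}$ ranges over the set $\Omega$ of mixtures satisfying

$$\sum_jp_j\alpha_j=0,\qquad \sum_jp_j(\Gamma_j+\alpha_j\alpha_j^{\mathsf T})=\mathrm{Id}. \tag{2}$$

Thus $\Theta=\mathcal N\times\Omega$. For $d=1$ this is the parameterisation of Kamary et al.

Affine maps $x\mapsto b+Bx$ act on $\Theta$. By uniqueness of Haar measure, a locally finite invariant measure $A$ on $\Theta$ factorises as $A=\nu\otimes\bar A$, with $\bar A$ rotation invariant. Equivalently, up to a constant, $A$ is the image under this action of

$$|\det B|^{-(d+1)}\,db\,dB\ \otimes\ \bar A(d\omega). \tag{3}$$

A bar will always denote this factor on $\Omega$.

### 2.2 The reference algorithm

The Fisher information $I$ of one observation is continuous on $\Theta$. It is positive definite, since a sum of distinct Gaussian densities with polynomial coefficients vanishes only when all the coefficients do. The same holds for exponential and Poisson mixtures.

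Let $\psi$ be a smooth parameter of interest without critical points, completed into local coordinates $(\psi,\xi)$. Put

$$J=|I|^{1/2}d\psi\,d\xi,\qquad W=\big(|I_{\xi\xi}|/|I|\big)^{1/2},\qquad A=WJ=|I_{\xi\xi}|^{1/2}d\psi\,d\xi .$$

These objects do not depend on the choice of $\xi$. For scalar $\psi$, we have $W^2=\nabla\psi^{\mathsf T}I^{-1}\nabla\psi$. The measure $A_s=|I_{\xi\xi}|^{1/2}d\xi$ on the level set $\{\psi=s\}$ is the conditional Jeffreys prior.

Given compact sets $\Theta_r$ increasing to $\Theta$, the algorithm of Berger and Bernardo (1989) computes

$$Z_r(s)=A_s(\Theta_r),\qquad g_r(s)=\exp\Big\{-\frac1{Z_r(s)}\int_{\Theta_r}\log W\,dA_s\Big\}.$$

On $\Theta_r$, it gives $\psi$ the marginal density $g_r$, and the other parameters the conditional law $A_s/Z_r(s)$. The *reference prior* is

$$h(\psi)\,A,\qquad h=\lim_{r\to\infty}c_r\,g_r/Z_r, \tag{4}$$

provided constants $c_r$ exist for which the limit is almost everywhere finite and positive.

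Since $I$ has no closed form, we compare it with the information $I^\circ$ of the completed model, in which the allocation is observed. The inequality $I\le I^\circ$ is the missing information principle (Louis, 1982). It was used to bound Jeffreys priors by Grazian and Robert (2018) and by Fonseca, Migon and Mirandola (2019). We also need a converse.

**Lemma 1.** *Let $f=\sum_jp_jf_j$, where each $f_j$ ranges over its own regular parametric family. For a tangent vector $v$, let $s_j=\partial_v\log(p_jf_j)$, so that $I^\circ(v)=\sum_jp_j\mathbb E_js_j^2$. Then $I\le I^\circ$. If moreover $\mathbb E_js_j^4\le\chi^2(\mathbb E_js_j^2)^2$ for all $j$ and $v$, then*

$$I\ge(1-2\chi\sqrt\varepsilon)\,I^\circ,\qquad \varepsilon=p_{\min}^{-1}\max_j\sum_{i\ne j}\int\sqrt{f_if_j}.$$

### 2.3 Improper posteriors when the moments come first

The boundedness found by Kamary et al. suggests taking the global moments as $\psi$, in the hope that $A_s$ is finite. It is not, even after multiplication by the likelihood.

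**Theorem 1.** *Consider either the Gaussian mixture (1) with $\psi=(\mu,\Sigma)$, or an exponential or Poisson mixture with $\psi$ equal to its mean. For every sample and every $s$,*

$$\int L(\mathbf x|\theta)\,A_s(d\theta)=\infty .$$

*Hence every prior $h(\psi)A$, with $h\ge0$ not almost everywhere zero, has an improper posterior for every sample. This covers (4), whatever the sets $\Theta_r$.*

In the Gaussian and exponential cases, the divergence comes from a collapsing component. A Poisson component has finite Fisher length near zero, and the mechanism is different. A component of mean $t$ and weight of order $1/t$ escapes to infinity without changing the global mean, along a path of length $\int^\infty dt/t$.

The next elementary result shows that two standard choices leave essentially no room for an improper prior on the local parameters.

**Proposition 1.** *Each of the following priors has an improper posterior for every sample of size $n$:*

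*(a) for $d=1$, a prior $\sigma^{-1}d\mu\,d\sigma\,\Pi(d\omega)$ with $\Pi(\Omega)=\infty$;*

*(b) in a parameterisation relative to the first component, as in Mengersen and Robert (1996), the product of a non-zero prior on $\theta_1$ and a prior $\Pi_1$ on the other parameters such that $\int p_1^n\,d\Pi_1=\infty$.*

By (a), the assumption in Theorem 1 of Kamary et al. that the shape prior be proper is necessary. The prior constructed below has an improper shape factor. It avoids (b) by using their global moments, and it avoids (a) by replacing $1/\sigma$ with $1/\sigma^2$.

## 3 A reference prior for Gaussian mixtures

### 3.1 A proper posterior and its minimal sample size

We now take as parameter of interest

$$\delta=\sum_{i<j}\delta_{ij},\qquad \delta_{ij}=\mathrm{KL}(\theta_i,\theta_j)+\mathrm{KL}(\theta_j,\theta_i),$$

where KL is the Kullback–Leibler divergence between two Gaussian components. With $Q_j(x)=(x-\mu_j)^{\mathsf T}\Sigma_j^{-1}(x-\mu_j)$, we have

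$$2\delta_{ij}+2d=\mathbb E_iQ_j+\mathbb E_jQ_i,\qquad 2\delta+k^2d=\sum_{i,j}\mathbb E_iQ_j. \tag{5}$$

From now on $\psi=\delta$, which has no critical points by Lemma 2 below. The functions $\delta$ and $W$ and the measure $A$ are affine invariant. Hence $A_s=\nu\otimes\bar A_s$, where $\bar A=\int\bar A_s\,ds$. Define

$$Z(s)=\bar A_s(\Omega),\qquad g(s)=\exp\Big\{-\frac1{Z(s)}\int\log W\,d\bar A_s\Big\},\qquad \Pi=\frac{g(\delta)}{Z(\delta)}\,\bar A .$$

Call a sample *generic* if, for every $l\le d$, any $l+1$ or fewer of its points have affinely independent projections on the first $l$ coordinates. Generic samples form an open set whose complement is Lebesgue null.

**Theorem 2.** *Consider the mixture (1), with $d\ge1$ and $k\ge2$.*

*(a) The functions $Z$ and $g$ are almost everywhere finite and positive. For all compact sets $\mathcal N_r\uparrow\mathcal N$ and $\Omega_r\uparrow\Omega$, the reference prior for $\delta$ along $\Theta_r=\mathcal N_r\times\Omega_r$ exists and equals*

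$$\pi^R=|\Sigma|^{-(d+2)/2}\,d\mu\,d\Sigma\ \Pi(d\omega).$$

*It is invariant under affine maps and under relabelling. Moreover $c\le\Pi(T\le\delta\le2T)\le C$ for all large $T$, so that $\Pi$ is improper.*

*(b) Let*

$$n^*=\begin{cases}k(d+1)/2+1,&d\text{ odd},\\ d+3,&d\text{ even and }k=2,\\ kd/2+2,&d\text{ even and }k\ge3.\end{cases}$$

*If $n\ge n^*$, the marginal likelihood under $\pi^R$ is integrable over every compact set of generic samples. In particular, the posterior is proper for almost every sample.*

*(c) If $n<n^*$, the posterior is improper for every generic sample.*

**Corollary 1.** *For univariate Gaussian mixtures, the reference posterior of Theorem 2 is proper for almost every sample of size $n\ge k+1$. It is improper for every sample of at most $k$ distinct observations without ties.*

For comparison, forcing every component to have a non-singular sample covariance requires $k(d+1)$ observations. This is about twice $n^*$ when $d$ is large.

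The value of $n^*$ has a geometric explanation. For large $\delta$, most of the Fisher volume lies on mixtures whose components are all concentrated near affine subspaces of dimension about $d/2$. The posterior is improper as long as $k$ such subspaces can contain the sample. In even dimension, two subspace dimensions compete, and the answer is decided by logarithmic factors.

### 3.2 Estimates of the Fisher volume

Let $J^\circ$, $W^\circ$ and $A^\circ$ be defined from $I^\circ$. Since $I\le I^\circ$, and since $I^\circ$ is block diagonal,

$$W\ge W^\circ,\qquad A\le A^\circ,\qquad J^\circ=c\prod_jp_j^{(D-1)/2}\,dp\,\prod_j\nu(d\theta_j). \tag{6}$$

**Lemma 2.** *On $\Theta$,*

$$c(\delta+\sqrt\delta)\le W^\circ\le C(1+\delta)\,p_{\min}^{-1/2}.$$

*Furthermore, $I\ge I^\circ/2$ whenever $\min_{i\ne j}\delta_{ij}\ge Cp_{\min}^{-4}$.*

Set $m=\lfloor d/2\rfloor+1$ and

$$\beta=\sum_{l=m}^d\Big(l-\frac d2\Big)=\frac12\Big\lfloor\frac{(d+1)^2}4\Big\rfloor,\qquad 
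\kappa=\begin{cases}0,&d\text{ odd},\\1,&d\text{ even and }k=2,\\k,&d\text{ even and }k\ge3.\end{cases}$$

For $T\ge2$, let

$$V_T=T^{k\beta}(\log T)^\kappa,\qquad \Omega_T=\{\omega:\delta\le2T\}.$$

Let $\lambda_{j1}\ge\dots\ge\lambda_{jd}$ be the eigenvalues of $p_j\Gamma_j$. By (2), they lie in $(0,1]$.

**Lemma 3.** *For $T\ge2$, $t\ge1$ and $i\ne j$:*

*(i)* $\displaystyle\int_{\Omega_T}p_{\min}^{-1/4}\,d\bar A^\circ\le CTV_T$;

*(ii)* $\displaystyle\int_{\Omega_T}\lambda_{jm}^{1/4}\,d\bar A^\circ\le CT^{3/4+k\beta}(\log T)^k$;

*(iii) if $d$ is even,* $\displaystyle\int_{\Omega_T}(\lambda_{i,d/2}\lambda_{j,d/2})^{1/4}\,d\bar A^\circ\le CT^{1+k\beta}(\log T)^{k-2}$;

*(iv)* $\bar A^\circ(\Omega_T\cap\{\delta_{ij}\le t\})\le Ct^C\,T^{1+(k-1)\beta}(\log T)^k$.

The information $I$ degenerates when components merge, and this could make $g$ vanish. The next lemma rules that out.

**Lemma 4.** *For $T\ge2$,* $\displaystyle\int_{\Omega_T}\log^+(W/T)\,d\bar A\le CTV_T$.

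Finally, we need a matching lower bound. Call $(m_1,\dots,m_k)$ *admissible* if each $m_j$ belongs to $\{\lceil d/2\rceil,m\}$ and $N=\sum_jm_j\ge d+1$. Let $q$ be the number of indices $j$ with $m_j=d/2$. The possible values of $q$ are $0,\dots,\kappa$.

**Lemma 5.** *Let $(m_j)$ be admissible, and let $\mathbf x$ be a generic sample of size $0\le n\le N$, with $L=1$ if $n=0$. There are a compact $K\subset\mathcal N$ and constants $c,T_0$ such that, for all $T\ge T_0$ and all measurable $h\ge0$,*

$$\int_{K\times\Omega}h(\delta)\,L(\mathbf x|\theta)\,dA\ \ge\ c\,T^{k\beta}(\log T)^q\int_T^{2T}h(s)\,ds .$$

## 4 Conclusion

The mean-variance parameterisation does lead to a formal reference prior for Gaussian mixtures, in every dimension. The global moments then specify the truncation sets, and the parameter of interest measures the separation of the components. In the univariate case, the minimal sample size rises from two to exactly $k+1$.

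Some limits should be kept in mind. The prior has no closed form, and we do not study its computation. The value $n^*$ is exact for this parameter of interest and these truncations, and other choices may behave differently. For exponential and Poisson mixtures we prove only the negative result. Finally, we do not claim propriety for exactly tied observations, a known difficulty of continuous models (Fernández and Steel, 1999). Theorem 2(b) does cover rounded data treated as set observations, when the closed rounding cell consists of generic samples.

# Supplementary material

## A Proof of Lemma 1

Let $w_j=p_jf_j/f$. The score of the mixture is $\sum_jw_js_j$, so

$$0\le I^\circ(v)-I(v)=\mathbb E\sum_{i<j}w_iw_j(s_i-s_j)^2\le2\sum_jp_j\,\mathbb E_j[(1-w_j)s_j^2].$$

By the Cauchy–Schwarz inequality,

$$\mathbb E_j[(1-w_j)s_j^2]\le\chi\,\{\mathbb E_j(1-w_j)\}^{1/2}\,\mathbb E_js_j^2 .$$

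Finally,

$$p_j\mathbb E_j(1-w_j)=\sum_{i\ne j}\int\frac{p_if_i\,p_jf_j}{f}\le\sum_{i\ne j}\int\min(f_i,f_j)\le p_{\min}\,\varepsilon .\qquad\square$$

## B Proof of Theorem 1

Write $f=(1-p)f'+pf_k$, where $f'$ is the normalised mixture of the first $k-1$ components, with parameter $\theta'$. In each case we exhibit a subset of the level set on which $p\le1/2$ and $\theta'$ stays in a compact set of mixtures with distinct components. On such a subset,

$$L(\mathbf x|\theta)\ge2^{-n}\prod_if'(x_i)\ge c .$$

It therefore suffices to show that the subset has infinite $A_s$-measure.

We apply Lemma 1 to the two blocks $f'$ and $f_k$. Its moment condition holds uniformly for $f'$, by compactness and positivity of the information. It also holds uniformly for $f_k$. Indeed, the corresponding $s_j$ is a polynomial of degree at most two in a standard Gaussian vector, or of degree one in a standardised exponential or Poisson variable, and the Poisson mean will be at least one. So, as soon as $p^{-1}\int\sqrt{f'f_k}$ is small enough, the Fisher metric is at least

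$$c\,\big(dp^2+|d\theta'|^2+p\,I_k(d\theta_k)\big), \tag{7}$$

where $I_k$ is the information of the last component alone.

*Gaussian case.* Fix $(\mu,\Sigma)$. Let $p\in[1/4,1/2]$, $|\mu_k-\mu|\le\epsilon$ and $\Sigma_k\le\epsilon\,\mathrm{Id}$. Let the shape $\omega'$ of $f'$ range over a compact set with non-empty interior, or be absent if $k=2$. The mean and covariance of $f'$ are then determined by

$$(1-p)\mu'=\mu-p\mu_k,\qquad (1-p)\Sigma'=\Sigma-p\Sigma_k-p(1-p)(\mu_k-\mu')(\mu_k-\mu')^{\mathsf T}.$$

For small $\epsilon$, they stay in a compact subset of $\mathcal N$, and $(p,\omega',\theta_k)$ are coordinates on the level set. Since $f'$ is bounded, $\int\sqrt{f'f_k}\le C|\Sigma_k|^{1/4}$, which is small. By (7),

$$A_s\ge c\,dp\,d\omega'\,\nu(d\theta_k).$$

The measure $|\Sigma_k|^{-(d+2)/2}d\Sigma_k$ is homogeneous of negative degree $-d/2$. It therefore gives infinite mass to $\{\Sigma_k\le\epsilon\,\mathrm{Id}\}$.

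*Exponential case.* Let $t\le\epsilon$ be the mean of $f_k$, and let $\omega'$ consist of the weights and relative means of $f'$. The same argument applies, with $\int\sqrt{f'f_k}\le C\sqrt t$. It gives $A_s\ge c\,dp\,d\omega'\,dt/t$, which has infinite mass.

*Poisson case.* Let $\theta'$ range over a compact set with non-empty interior, on which the mean $s'$ of $f'$ lies in $[s/3,s/2]$. Let $t\ge1/\epsilon$ be the mean of $f_k$. Then $(\theta',t)$ are coordinates on the level set, and

$$p=\frac{s-s'}{t-s'}\in[c/t,\,C/t].$$

For Poisson laws with means $a$ and $t$, the integral of the square root of the product of the densities is $\exp\{-(\sqrt a-\sqrt t)^2/2\}$. Hence $p^{-1}\int\sqrt{f'f_k}\to0$ as $t\to\infty$. Since $I_k=dt^2/t$, (7) gives

$$A_s\ge c\,d\theta'\sqrt{p/t}\;dt\ge c\,d\theta'\,dt/t,$$

which again has infinite mass.

The last assertions of the theorem follow from Tonelli's theorem. $\square$

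## C Proof of Proposition 1

For every $j$, we have $L(\mathbf x|\theta)\ge p_j^n\prod_i\phi(x_i|\theta_j)$. Taking $j=1$ proves (b).

For (a), fix $\omega$ and choose $j$ with $p_j\ge1/k$. The map $(\mu,\sigma)\mapsto(\mu+\sigma\alpha_j,\sigma\Gamma_j^{1/2})$ preserves $d\mu\,d\sigma/\sigma$. So $\int L\,d\mu\,d\sigma/\sigma\ge k^{-n}M_0(\mathbf x)$, where $M_0(\mathbf x)\in(0,\infty]$ is the marginal likelihood of a single Gaussian under $1/\sigma$. Integrating against $\Pi$ gives $M(\mathbf x)=\infty$. $\square$

## D Proof of Lemma 2

Since $\delta$ does not involve the weights,

$$(W^\circ)^2=\sum_jp_j^{-1}\|\nabla_j\delta\|^2,$$

where $\nabla_j$ is the gradient in $\theta_j$ and the norm comes from the Fisher metric of one Gaussian. These norms are affine invariant.

*Upper bound.* Normalise so that $\theta_j=(0,\mathrm{Id})$. Then

$$2\delta_{ij}+2d=\operatorname{tr}\Sigma_i+\operatorname{tr}\Sigma_i^{-1}+|\mu_i|^2+\mu_i^{\mathsf T}\Sigma_i^{-1}\mu_i .$$

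The derivatives of $2\delta_{ij}$ in $\mu_j$ and in $\Sigma_j$ are $-2(\mathrm{Id}+\Sigma_i^{-1})\mu_i$ and $\Sigma_i^{-1}-\Sigma_i-\mu_i\mu_i^{\mathsf T}$. Both have norm at most $C(1+\delta_{ij})$.

*Lower bound.* Normalise instead so that $\sum_i\mu_i=0$ and $\sum_i(\Sigma_i+\mu_i\mu_i^{\mathsf T})=k\,\mathrm{Id}$. Let $\lambda\le1$ be the smallest eigenvalue among all the $\Sigma_i$'s, attained by $\Sigma_j$ at a unit vector $u$. Then $\sum_i|\mu_i|^2\le kd(1-\lambda)$. By (5),

$$2\delta=k\sum_i\big(\operatorname{tr}\Sigma_i^{-1}+\mu_i^{\mathsf T}\Sigma_i^{-1}\mu_i\big)-k^2d\le2k^2d\,(\lambda^{-1}-1).$$

The direction $\dot\Sigma_j=-\lambda uu^{\mathsf T}$ has Fisher norm $2^{-1/2}$. Along it,

$$2\dot\delta=\lambda^{-1}\sum_i\mathbb E_i\{u^{\mathsf T}(X-\mu_j)\}^2-\lambda\sum_iu^{\mathsf T}\Sigma_i^{-1}u\ge k(\lambda^{-1}-1).$$

Hence $W^\circ\ge c\delta$.

For small $\delta$, fix $\theta_1=(0,\mathrm{Id})$. As a function of $(\theta_2,\dots,\theta_k)\in\mathcal N^{k-1}$, $\delta$ has compact sublevel sets and a unique zero. Its Hessian there is positive definite, because $\delta\ge\sum_{j>1}\delta_{1j}$. Therefore $W^\circ\ge c\sqrt\delta$ for small $\delta$, which completes the lower bound.

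*Separation.* After an affine map, two components are $N(0,\mathrm{Id})$ and $N(a,\operatorname{diag}(t_l))$. Put $r_l=(1+t_l)^2/t_l\ge4$ and $z_l=a_l^2/(1+t_l)$. Then

$$\delta_{ij}=\frac12\sum_l(r_l-4+r_lz_l),\qquad \int\sqrt{f_if_j}=\prod_l(4/r_l)^{1/4}e^{-z_l/4}.$$

Some $l$ satisfies $r_l(1+z_l)\ge2\delta_{ij}/d$, and every factor of the product is at most one. Thus $\int\sqrt{f_if_j}\le(2d/\delta_{ij})^{1/4}$. Lemma 1 applies with $\chi$ depending only on $d$, since all norms on quadratic polynomials of a standard Gaussian vector are equivalent. The last claim follows. $\square$

## E Proof of Lemma 3

Fix a compact $K\subset\mathcal N$ with $\nu(K)>0$. An integral over $\Omega_T$ against $\bar A^\circ$ equals $\nu(K)^{-1}$ times the integral over $K\times\Omega_T$ against $A^\circ$. On this set, (6) and Lemma 2 give

$$A^\circ\le CT\prod_jp_j^{D/2-1}\,dp\,\prod_j\nu(d\theta_j). \tag{8}$$

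By (2), $\sqrt{p_j}\,\mu_j$ and $p_j\Sigma_j$ are bounded there. By (5), $\operatorname{tr}(\Sigma_j^{-1}\Sigma)\le\sum_ip_i\mathbb E_iQ_j\le CT$. Hence

$$|\sqrt{p_j}\,\mu_j|\le C,\qquad (cp_j/T)\,\mathrm{Id}\le p_j\Sigma_j\le C\,\mathrm{Id}. \tag{9}$$

The map $\theta_j\mapsto(\sqrt{p_j}\,\mu_j,\,p_j\Sigma_j)$ preserves $\nu$. The eigenvalues $t_1\ge\dots\ge t_d$ of $p_j\Sigma_j$ are within constant factors of $\lambda_{j1},\dots,\lambda_{jd}$. After integrating out the mean and the eigenvectors, their density is at most

$$C\prod_lt_l^{-(d+2)/2}\prod_{l<l'}(t_l-t_{l'})\le C\prod_lt_l^{d/2-l-1}.$$

The integral over $\theta_j$ in (8) is therefore at most

$$C\prod_{l=1}^d\int_{cp_j/T}^{C}t^{d/2-l-1}\,dt\ \le\ C\,(T/p_j)^\beta\times\begin{cases}1,&d\text{ odd},\\ \log(T/p_j),&d\text{ even}.\end{cases} \tag{10}$$

The logarithm comes from $l=d/2$. Since

$$D/2-\beta\ge(d^2+4d-1)/8\ge1/2,$$

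the remaining integral over the weights converges, even with an additional factor $\prod_jp_j^{-1/4}$. This proves (i), except when $d$ is even and $k=2$.

Inserting $\lambda_{jm}^{1/4}$ lowers the power of $T$ in (10) by $1/4$, because $m-d/2\ge1/2$. This proves (ii). Inserting a positive power of $\lambda_{j,d/2}$ removes the logarithm from (10). This proves (iii).

Now let $d$ be even and $k=2$. There is a unit vector orthogonal to $\alpha_1-\alpha_2$ and to the first $d/2-1$ eigenvectors of both $\Gamma_1$ and $\Gamma_2$. Evaluating (2) on it gives

$$1\le\lambda_{1,d/2}+\lambda_{2,d/2}.$$

Inserting the right-hand side in the integral removes one of the two logarithms, which completes (i).

For (iv), integrate first over $\theta_j$, given $\theta_i$. By invariance we may take $\theta_i=(0,\mathrm{Id})$. Then $\delta_{ij}\le t$ forces $|\mu_j|^2\le Ct$ and confines the eigenvalues of $\Sigma_j$ to $[1/(Ct),Ct]$. So $\nu\{\theta_j:\delta_{ij}\le t\}\le Ct^C$. Apply (10) to the other $k-1$ components. $\square$

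## F Proof of Lemma 4

Let $\Lambda=(|I^\circ|/|I|)^{1/2}\ge1$, an affine invariant function. The inequality $A\le A^\circ$ means that $W\le W^\circ\Lambda$. Hence $W\le CTp_{\min}^{-1/2}\Lambda$ on $\Omega_T$. By Lemma 3(i), it suffices to prove that

$$\int_{\Omega_T}\log\Lambda\;d\bar A^\circ\le CTV_T. \tag{11}$$

*Step 1: $\Lambda$ is bounded off a small set.* By Lemma 2, $\Lambda\le C$ outside

$$E_T=\Omega_T\cap\Big(\{p_{\min}<T^{-\epsilon}\}\cup\Big\{\min_{i\ne j}\delta_{ij}<CT^{4\epsilon}\Big\}\Big).$$

For a small enough fixed $\epsilon>0$, parts (i) and (iv) of Lemma 3 give

$$\bar A^\circ(E_T)\le CT^{1-c}V_T. \tag{12}$$

*Step 2: an algebraic bound on $\Lambda$.* At any point of $\Theta$, the differentials of the moments of the mixture span the cotangent space. Indeed, suppose a tangent vector $v$ annihilates them all. Then $\partial_vf$ has an entire Fourier transform whose derivatives at zero all vanish. So $\partial_vf=0$, and $v=0$.

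Hence there is a vector $U(x)$ of $\dim\Theta$ distinct non-constant monomials such that the Jacobian matrix $H$ of $\theta\mapsto\mathbb E_\theta U(X)$ has $\det H\not\equiv0$. The Cramér–Rao inequality gives $I\ge H^{\mathsf T}\operatorname{cov}(U)^{-1}H$, so

$$\Lambda^2\le\frac{|I^\circ|\,|\operatorname{cov}(U)|}{(\det H)^2}.$$

The right-hand side is a rational function of the coordinates

$$y=\big(p_1,\dots,p_{k-1},\,(p_j\mu_j,\,p_j\Sigma_j)_{j\le k}\big).$$

With $K$ as in Section E, these coordinates stay in a fixed cube on $K\times\Omega$. So there is a non-zero polynomial $P$ such that $\Lambda^2\le C/|P(y)|$ almost everywhere on $K\times\Omega$.

*Step 3: the tail of $\Lambda$.* We use the following standard fact (see Carbery and Wright, 2001). For a non-zero polynomial $P$ on a cube, there are $c,C>0$ such that $\{|P|\le\eta\}$ has Lebesgue measure at most $C\eta^c$ for all $\eta>0$.

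Let $t\ge T$. For a large enough constant $a$, Lemma 3(i) gives

$$\bar A^\circ(\Omega_T\cap\{p_{\min}<t^{-a}\})\le Ct^{-a/4}\,TV_T\le C/t .$$

On the part of $K\times\Omega_T$ where $p_{\min}\ge t^{-a}$, the density of $A^\circ$ in the coordinates $y$ is at most $Ct^{C(1+a)}$, by (8) and (9). So, for a large enough constant $a'$,

$$\bar A^\circ(\Omega_T\cap\{\Lambda>t^{a'}\})\le C/t+Ct^{C(1+a)-2ca'}\le C/t .$$

Integrating this bound against $a'\,dt/t$ over $[T,\infty)$ yields

$$\int_{\Omega_T}(\log\Lambda-a'\log T)^+\,d\bar A^\circ\le C .$$

The left-hand side of (11) is therefore at most $C\bar A^\circ(\Omega_T)+a'(\log T)\,\bar A^\circ(E_T)+C$. Lemma 3(i) and (12) finish the proof. $\square$

## G Proof of Lemma 5

It suffices to treat $n=N$, with $K$, $c$ and $T_0$ uniform over a neighbourhood of the sample. Indeed, a shorter sample can be completed into a generic one. Integrating the added points $\mathbf x'$ over a small ball then gives the result, since $\int L(\mathbf x,\mathbf x'|\theta)\,d\mathbf x'\le L(\mathbf x|\theta)$. All constants below have the required uniformity.

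Split the sample into groups $G_1,\dots,G_k$ of sizes $m_1,\dots,m_k$.

*Coordinates.* Write each component as a chain of regressions of the coordinates $x^{(1)},\dots,x^{(d)}$:

$$\phi(x|\theta_j)=\prod_{l=1}^d\frac{e^{-a_{jl}(x)^2/2v_{jl}}}{\sqrt{2\pi v_{jl}}},\qquad a_{jl}(x)=x^{(l)}-b_{jl}^{\mathsf T}\big(1,x^{(1)},\dots,x^{(l-1)}\big),$$

with $b_{jl}\in\mathbb R^l$. Then $Q_j=\sum_la_{jl}^2/v_{jl}$, and the Jacobian of the Cholesky decomposition gives

$$\nu(d\theta_j)=\prod_lv_{jl}^{d/2-l-1}\,dv_{jl}\,db_{jl}.$$

For $l\ge m_j$, genericity shows that the affine map $b_{jl}\mapsto(a_{jl}(x))_{x\in G_j}$ is onto $\mathbb R^{m_j}$. Hence there is an $R$ such that, for all $v\le1$,

$$\mathrm{Leb}\big\{b_{jl}:\ |b_{jl}|\le R,\ \ |a_{jl}|\le\sqrt v\text{ on }G_j\big\}\ge c\,v^{m_j/2}. \tag{13}$$

*The region.* Let $\rho>1$ be a large constant, and let $T$ be large in terms of $\rho$. Consider the parameters with all $p_j\ge1/(2k)$ and the following constraints.

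- For $l<m_j$: $v_{jl}\in[1,2]$ and $|b_{jl}|\le1$.
- For $l=m_j=d/2$: $v_{jl}\in[T^{-1/2},T^{-1/4}]$, and $b_{jl}$ lies in the set (13) with $v=v_{jl}$.
- For $l>d/2$ and $(j,l)\ne(1,d)$: $v_{jl}\in[\rho/T,2\rho/T]$, and $b_{jl}$ lies in the set (13) with $v=v_{jl}$.
- For $(j,l)=(1,d)$: $u=v_{1d}\in[1/(\rho T),\rho/T]$, and $b_{1d}$ lies in the set (13) with $v=1/(\rho T)$.

The range of $u$ does not depend on the other coordinates, nor do their ranges depend on $u$. We check three properties of this region, with constants that do not depend on $\rho$ or $T$.

All the $\mu_j$ and $\Sigma_j$ are bounded, and $Q_j\le C$ on $G_j$. By the Cauchy–Schwarz inequality, every affine function $a$ satisfies

$$a(x)^2\le(1+Q_j(x))\,\mathbb E_ja^2\le C\,\mathbb E_ja^2\qquad(x\in G_j). \tag{14}$$

*The global moments stay in a compact set $K$.* The sample affinely spans $\mathbb R^d$, because $N\ge d+1$. Applying (14) to $a(x)=w^{\mathsf T}(x-\mu)$ gives

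$$w^{\mathsf T}\Sigma w\ge c\sum_ia(x_i)^2\ge c|w|^2 .$$

*The components separate.* Let $i\ne j$, $x'\in G_i$ and $l=m_j\le d$. The $l+1$ points of $G_j\cup\{x'\}$ have affinely independent projections on the first $l$ coordinates. The function $a_{jl}$ depends only on those coordinates and has a coefficient equal to one. So the sum of $a_{jl}^2$ over these points is at least $c$.

On $G_j$, we have $a_{jl}^2\le v_{jl}\to0$. Thus $a_{jl}(x')^2\ge c$ for large $T$. By (14), $\mathbb E_iQ_j\ge c/v_{jl}$, so $\delta_{ij}\to\infty$ uniformly over the region. For large $T$, the region lies in $\Theta$, and $I\ge I^\circ/2$ on it by Lemma 2.

*As $u$ varies, $\delta$ covers $[T,2T]$.* At $u=\rho/T$, all the variances $v_{jl}$ are at least $\rho/T$, so (5) gives $\delta\le CT/\rho$. At $u=1/(\rho T)$,

$$2\delta+k^2d\ge u^{-1}\sum_i\mathbb E_ia_{1d}^2\ge c\rho T,$$

because $\Sigma\ge c\,\mathrm{Id}$ and the gradient of $a_{1d}$ has norm at least one. We now fix $\rho$ so large that the first value of $\delta$ is at most $T$ and the second is at least $2T$.

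*Integration.* The vector field $u\,\partial_u$ has $I^\circ$-norm at most one, so $W\ge W^\circ\ge|u\,\partial_u\delta|$. Since also $J\ge cJ^\circ$ on the region,

$$A\ge c\,|u\,\partial_u\delta|\;dp\,\prod_j\nu(d\theta_j).$$

The likelihood satisfies

$$L\ge c\prod_j\prod_{x\in G_j}\phi(x|\theta_j)\ge c\prod_j\prod_{l\ge m_j}v_{jl}^{-m_j/2},$$

and in this bound $u$ may be replaced by $1/T$. Integrate first over $u$. By the third property and a change of variable,

$$\int h(\delta)\,|u\,\partial_u\delta|\,u^{-d/2-1}\,du\ge cT^{d/2}\int_T^{2T}h(s)\,ds .$$

Next integrate over the $b_{jl}$. By (13), this cancels the powers of $v_{jl}$ coming from the likelihood. Each remaining variance then contributes at least $cT^{l-d/2}$ if $l>d/2$, at least $c\log T$ if $l=m_j=d/2$, and at least $c$ otherwise. The product of all these contributions, together with $T^{d/2}$, is at least $cT^{k\beta}(\log T)^q$. $\square$

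## H Proof of Theorem 2

**Part (a).** By Lemma 2, every level set $\{\delta=s\}$ with $s>0$ is a non-empty hypersurface. Hence $Z(s)>0$. By Lemma 3(i), $\int_0^{2T}Z(s)\,ds<\infty$, so $Z$ is almost everywhere finite.

On each level set, $\log W$ is bounded below by Lemma 2. Its positive part is $\bar A_s$-integrable for almost every $s$, by Lemma 4. Hence, almost everywhere,

$$0<g(s)\le\frac C{s+\sqrt s}. \tag{15}$$

For $\Theta_r=\mathcal N_r\times\Omega_r$, dominated convergence gives $Z_r(s)/\nu(\mathcal N_r)\to Z(s)$ and $g_r(s)\to g(s)$ for almost every $s$. So (4) holds with $c_r=\nu(\mathcal N_r)$ and $h=g/Z$. The invariance properties are inherited from $A$ and $\delta$.

Apply Lemma 5 with $n=0$ and $q=\kappa$. Since $h$ is arbitrary in that lemma, we obtain, for large $T$,

$$Z(s)\ge cV_T\quad\text{for almost every }s\in[T,2T]. \tag{16}$$

Let $e(s)=Z(s)^{-1}\int\log^+(W/T)\,d\bar A_s$. Lemmas 3(i) and 4 give

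$$\int_T^{2T}Z(s)\{1+e(s)\}\,ds\le CTV_T .$$

By Markov's inequality, $Z(s)\{1+e(s)\}\le2CV_T$ on at least half of $[T,2T]$. On that half, (16) bounds $e(s)$ by a constant, so $g(s)\ge T^{-1}\exp\{-e(s)\}\ge c/T$. Therefore

$$\int_T^{2T}g(s)\,ds\ge c,\qquad \int_T^{2T}\frac{g(s)}{Z(s)}\,ds\ge\frac c{V_T}. \tag{17}$$

Since $g$ is the density of $\delta$ under $\Pi$, (15) and (17) complete the proof of (a).

**Part (b).** Let $\mathcal C$ be a compact set of generic samples of size $n\ge n^*$, and note that $n^*\ge d+1$. Let $Y=(Y_1,\dots,Y_n)$ be a sample from the standardised mixture $\omega$. By (3),

$$\int_{\mathcal C}M(\mathbf x)\,d\mathbf x=c\int\mathbb E_\omega\Psi(Y)\,\Pi(d\omega),$$

where

$$\Psi(y)=\int\mathbf 1\{(b+By_i)_{i\le n}\in\mathcal C\}\,\frac{db\,dB}{|\det B|^{d+1}} .$$

Take any set $S=\{i_0,\dots,i_d\}$ of $d+1$ indices. Let $F$ be the matrix with columns $y_{i_1}-y_{i_0},\dots,y_{i_d}-y_{i_0}$, and put $\Delta_S(y)=|\det F|$. If $\Delta_S(y)=0$, then $\Psi(y)=0$. Otherwise, substitute $b'=b+By_{i_0}$ and $B'=BF$. The measure becomes $\Delta_S(y)\,|\det B'|^{-(d+1)}db'\,dB'$. The indicator confines $(b',B')$ to a compact set, depending only on $\mathcal C$, on which $\det B'\ne0$. Hence

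$$\Psi(y)\le C\min_S\Delta_S(y). \tag{18}$$

Now write $Y_i=\alpha_{z_i}+\Gamma_{z_i}^{1/2}\zeta_i$, where the $z_i$ are the allocations and the $\zeta_i$ are standard Gaussian vectors. The quantity $\Delta_S(Y)$ is the absolute determinant of the columns $(1,Y_i)$, $i\in S$. By (2), each column has norm at most $Cp_{z_i}^{-1/2}(1+|\zeta_i|)$.

Suppose that component $j$ receives at least $r+1$ observations, with $1\le r\le d$. Choose $S$ to contain $r+1$ of them, and subtract one of these columns from the other $r$. The resulting columns $(0,\Gamma_j^{1/2}(\zeta_i-\zeta_{i_0}))$ span an $r$-dimensional volume of at most

$$p_j^{-r/2}(\lambda_{j1}\cdots\lambda_{jr})^{1/2}\prod|\zeta_i-\zeta_{i_0}| .$$

Since all the $\lambda_{jl}$ are at most one, (18) yields

$$\Psi(Y)\le C\,\lambda_{jr}^{1/2}\,\big(1+\max_i|\zeta_i|\big)^{d+1}\prod_{i=1}^np_{z_i}^{-1/2}. \tag{19}$$

The last product is absorbed by the probability $\prod_ip_{z_i}$ of the allocation.

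If $d$ is odd or $k=2$, then $n^*=km+1$, so some component receives at least $m+1$ observations. If $d$ is even and $k\ge3$, then either the same holds, or two components each receive $d/2+1$ observations. In the latter case we take the geometric mean of the two bounds (19) with $r=d/2$. Summing over allocations gives

$$\mathbb E_\omega\Psi(Y)\le C\sum_j\lambda_{jm}^{1/4}+C\,\mathbf 1_{\{d\text{ even},\,k\ge3\}}\sum_{i\ne j}(\lambda_{i,d/2}\lambda_{j,d/2})^{1/4}. \tag{20}$$

This bound is at most a constant, and $\Pi(\delta\le T_0)<\infty$ for every $T_0$ by (15). So only large values of $\delta$ matter. On $\{T\le\delta\le2T\}$ with $T$ large, (6), (15) and (16) give

$$\Pi\le\frac{C}{TV_T}\,\bar A^\circ .$$

By parts (ii) and (iii) of Lemma 3, the integral of (20) over this set is at most

$$CT^{-1/4}(\log T)^k+C(\log T)^{-2}.$$

For the second term, we used that $\kappa=k$ whenever it is present. These bounds are summable over $T=2^i$, so $\int_{\mathcal C}M(\mathbf x)\,d\mathbf x<\infty$. The generic samples are a countable union of such compact sets, which proves (b).

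**Part (c).** Choose an admissible $(m_j)$ with $q=\max(\kappa-1,0)$. In the three cases defining $n^*$, its sum $N$ equals $k(d+1)/2$, $d+2$ and $kd/2+1$ respectively. So $N=n^*-1$, and Lemma 5 applies to every generic sample of size $n<n^*$.

Use it with $h=(g/Z)\mathbf 1_{[T,2T)}$ and $T=2^i$, and sum over large $i$. By (17),

$$M(\mathbf x)\ge c\sum_{i\ge i_0}(\log2^i)^{q-\kappa}=\infty,$$

because $q-\kappa\ge-1$. $\square$

Corollary 1 is the case $d=1$, in which a sample is generic exactly when it has no ties.
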